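# Repeated Steiner Tree Reoptimization with a Constant Number of Edge Changes per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reoptimization of a Steiner tree under an arbitrarily long sequence of modifications. Each modification adds a terminal, removes a terminal, or changes the cost of an edge. The graph is known, and its costs must stay within a constant factor of a given metric. Using a σ-approximation algorithm for the Steiner tree problem, we maintain a tree in the metric closure and change a constant number of its edges per modification in the worst case. Deterministically, the approximation ratio is 5σ/4 + ε at all times. With randomization, the expected ratio is σ + ε at each time of a sequence fixed in advance. For σ = ln 4 + ε this gives 1.733 and 1.387 in polynomial time. The best previous ratio with a constant worst-case number of changes was 2 + ε, for terminal modifications only. We also show that the ratio 1.02 cannot be kept at all times with a constant number of changes, even with unlimited computation.

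## 1 Introduction

Reoptimization asks how much a good solution of one instance helps in solving a slightly different one. Consider an operator who leases a network connecting its customers. When a customer leaves or a line becomes more expensive, the operator wants to make a small repair. The repaired network is then the starting point for the next event. In the long run, a method is useful only if it can be applied to its own output any number of times.

For the Minimum Steiner Tree (SMT) problem, the four standard modifications are adding a terminal, removing a terminal, and increasing or decreasing the cost of an edge [5]. Bilò and Zych [6] used a σ-approximation algorithm for SMT as a subroutine. They obtained the ratio $\frac{3\sigma-2}{2\sigma-1}+\varepsilon$ for terminal removal and $\frac{2\sigma-1}{\sigma}+\varepsilon$ for edge cost increase. Bilò [4] later gave approximation schemes for all four modifications.

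These guarantees do not survive iteration. Each step loses a little. Moreover, for terminal removal and edge cost decrease, an old tree that is only near-optimal does not improve the achievable ratio [10]. Any instance can be built by adding terminals one at a time, so the natural target for a long sequence is σ itself. One may take σ = ln 4 + ε [8, 21], or a slightly smaller value [23]. The question is whether small repairs can sustain this ratio.

The number of edges changed in a step is called the *recourse*. Imase and Waxman [14] initiated its study for terminal modifications. Constant ratios with constant recourse were obtained for additions in [19, 11], and for additions and removals, in the amortized sense, by Gupta and Kumar [12]. Recently Maharjan, Bhattarai, Sharma and Kulkarni [17] achieved the ratio 2 + ε with constant worst-case recourse. These algorithms use only present and former terminals as vertices. We use the whole graph, as is usual in reoptimization. Fast update times, which we do not pursue, are studied in [16, 9].

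We prove that constant worst-case recourse is compatible with the expected ratio σ + ε at each time of a fixed sequence. The same algorithm never exceeds the ratio 5σ/4 + ε, whatever its random choices (Theorem 1). It handles all four modifications, provided the costs stay within a constant factor of a given metric. Edges are counted in the metric closure. Some loss in the guarantee for all times is unavoidable: even with σ = 1, keeping the ratio 1.02 can require linear recourse (Theorem 2).

The algorithm keeps a separate partial solution for each range of distances and replaces it gradually when it becomes outdated. Two facts make this work. A partial solution ages only through modifications that matter at its own scale (Lemma 6). An almost feasible network can be completed at almost no cost with constant recourse (Lemma 4). We separate the ranges by a form of the shifting technique [1]. Gradual replacement was used to bound worst-case recourse for matchings in [20]. Other borrowed ideas are credited where they are used.

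## 2 Preliminaries

**Definition 1.** Repeated SMT Reoptimization.

*Instance:* a finite metric space $(V,d)$, a constant $\Gamma\ge1$, and a sequence $(\mathrm{cost}_t,S_t)$, $t=0,1,\dots$, revealed one term at a time. Here $\emptyset\ne S_t\subseteq V$, and $\mathrm{cost}_t$ is a cost function on the complete graph on $V$ with $d\le\mathrm{cost}_t\le\Gamma d$. Consecutive terms differ in one terminal or in the cost of one edge.

*Solution:* for each $t$, a tree $T_t$ containing $S_t$.

*Objective:* minimize $d_t(T_t)$, where $d_t$ is the metric closure of $\mathrm{cost}_t$, while keeping the recourse $|E(T_{t-1})\triangle E(T_t)|$ bounded.

The function $\mathrm{cost}_t$ need not be metric. An edge of $T_t$ stands for a currently cheapest path, and a change of that path is not counted. The case $\Gamma=1$ is the usual problem with terminal modifications in a fixed metric.

We write $\mathrm{Opt}_t$ for the optimal cost. We may assume $|S_0|=1$, by adding the other initial terminals during preprocessing. ApprSMT denotes a deterministic σ-approximation algorithm for SMT, with $1\le\sigma\le2$. The words *distance* and *length* refer to $d$.

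Let $X\subseteq V$ and let $P$ be a set of pairs. Join two points of $X$ if they are at distance at most λ or form a pair of $P$. We write $\kappa_\lambda(X,P)$ for the number of components of this graph. For $P=\emptyset$ we write $\kappa_\lambda(X)$ and call the components *λ-clusters*. For a multigraph $F$, let $[F]$ be the set of pairs of vertices connected in $F$.

Put $\mu_t(\lambda)=\kappa_\lambda(S_t)-1$. This is the number of edges longer than λ in a minimum spanning tree of $S_t$. Hence
$$\sum_{\lambda\in2^{\mathbb Z}}\lambda\,\mu_t(\lambda)\le2\int_0^\infty\mu_t(\lambda)\,d\lambda\le4\,\mathrm{Opt}_t.\tag{1}$$

**Lemma 1.** If $P$ and $P'$ are sets of pairs in $X$ and $X'$ respectively, then
$$\kappa_{2\lambda}(X,P)\le\kappa_\lambda(X',P')+|X\triangle X'|+|P'\setminus P|.$$
In particular, $\mu_s(2\lambda)\le\mu_t(\lambda)+|t-s|$.

*Proof.* The graph $G'$ defining $\kappa_\lambda(X',P\cap P')$ has at most $\kappa_\lambda(X',P')+|P'\setminus P|$ components. Consider the components counted on the left. At most $|X\setminus X'|$ of them meet $X\setminus X'$. For $v\in X'\setminus X$, the $G'$-neighbors of $v$ in $X$ are pairwise within $2\lambda$, so they lie in one component. Every remaining component contains a whole component of $G'$. ∎

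## 3 Completing a Partial Solution

In this section we turn a slowly changing network that nearly connects the terminals into a slowly changing Steiner tree. We start with a variant of a known bound on the product of greedy distances [11]. For a fixed $z>0$ write $g(y)=\max\{0,\ln(y/z)\}$.

**Lemma 2.** Let $x_0,\dots,x_p$ be nodes of a tree with edge lengths $\ell(e)$. Suppose that $x_i$ is at tree distance at least $r_i$ from $x_0,\dots,x_{i-1}$. Then $\sum_i g(r_i)\le\sum_e\big(g(\ell(e))+2\big)$.

*Proof.* The node $x_0$ and the nodes with $r_i>\lambda$ are pairwise more than λ apart. Delete the edges of length at least $\lambda/2$. A component with $q\ge2$ of these nodes has length at least $q\lambda/2$. Therefore $|\{i:r_i>\lambda\}|\le\sum_e\min\{1,2\ell(e)/\lambda\}$. Integrate against $d\lambda/\lambda$ over $(z,\infty)$. ∎

Fix $\omega\in(0,1]$. We consider a terminal set $S$ together with a set $D$ of *discounted* pairs of terminals. The *weight* of a pair is $w(e)=\omega d(e)$ for $e\in D$, and $w(e)=d(e)$ otherwise. An *update* adds a terminal, removes a terminal lying in no pair of $D$, or adds or removes a pair of $D$. Let $\mathrm{mst}_w$ be the minimum weight of a spanning tree of $S$.

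We keep a tree $R$ containing $S$, initially a single terminal. To *tidy* $R$, we repeatedly delete non-terminal leaves and shortcut non-terminals of degree two. An edge $e$ is *unstable* if some pair of weight at most $w(e)/2$ joins the two components of $R-e$. Put $H=4+2\ln(1/\omega)$ and $K_0=\lceil50H\rceil$.

**Algorithm 1** (run after each update)

1. If a new terminal is not in $R$, attach it to the nearest vertex of $R$. Tidy $R$.
2. Repeat $K_0$ times, or until no edge is unstable: swap the heaviest unstable edge for a lightest pair across its cut, and tidy $R$.

Each tidying removes at most two vertices, so an update changes $O(K_0)$ edges. Such swaps and a logarithmic potential are used in [12]. The heaviest-first rule, analyzed from the last stable moment of each scale, appears in [17]. We need a version for changing non-metric weights, with a ratio independent of ω.

**Lemma 3.** After each run of Algorithm 1, $w(R)\le48\,\mathrm{mst}_w$.

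*Proof.* A *moment* is the initial state, or the state after an update or a swap together with its tidying. For $x\in2^{\mathbb Z}$, let $\tau_x$ be the last moment so far with no unstable edge of weight at least $x$. Let $n_x$ be the number of edges of weight at least $x$ at that moment. Let the *period* $(\tau_x,\tau_{2x}]$ contain $u_x$ updates and $q_x$ swaps. Put
$$U_x=\sum_{y\ge x}u_y,\qquad X=\sum_x xU_x,\qquad Y=\sum_x xn_x.$$
Every update after $\tau_x$ is followed by $K_0$ swaps. Thus $K_0U_x\le\sum_{y\ge x}q_y$, and
$$K_0X\le2\sum_x xq_x.\tag{2}$$

*Bounding $Y$.* At moment $\tau_x$, contract the edges lighter than $x$. Nodes without a terminal have degree at least three. So if $p$ nodes contain terminals, then $n_x\le2(p-1)$. By stability, a pair of terminals in different nodes has weight more than $x/2$. Lemma 1 now gives $p-1\le\nu(x/4)+U_x$, where $\nu(\lambda)$ counts the edges heavier than λ in a present minimum-weight spanning tree of $S$. Summing as in (1),
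$$Y\le16\,\mathrm{mst}_w+2X.\tag{3}$$

*Bounding $w(R)$.* Let $C_x(\tau)=\sum_{e\in R}\min\{w(e),x\}$ at moment τ, and let $\Delta_x=C_{2x}(\tau_x)-C_{2x}(\tau_{2x})$. Since $C_{2x}(\tau_x)\le C_x(\tau_x)+xn_x$, telescoping gives
$$\sum_x\Delta_x\le Y-w(R).\tag{4}$$
Swaps do not increase $C_{2x}$. Neither does tidying, because edges at non-terminals are not discounted. Hence $\Delta_x\ge-2xu_x$, and $w(R)\le Y+2X$.

*Bounding $q_x$.* Set $z=2x$, $\varphi(y)=\min\{1,y/z\}+g(y)$ and $\Phi=\sum_{e\in R}\varphi(w(e))$. As $\varphi'(y)=\min\{1/z,1/y\}$, the following hold during the period.

- Every swap except possibly the first removes an edge of weight at least $x$, and lowers Φ by at least $1/4$.
- Tidying away a vertex whose shortest edge has length $y$ lowers Φ by at least $g(y)$. We *record* this edge.
- Attaching a terminal at distance $r$ raises Φ by at most $1+g(r)$.
- Removing a discount raises Φ by at most $\ln(1/\omega)$.

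Let $R'$ and $R''$ be the trees at the start and at the end of the period. Then
$$\frac{q_x-1}4\le\frac{\Delta_x}{2x}+\Big(1+\ln\frac1\omega\Big)u_x+\Big[\sum_{R'}g(w(e))+\sum g(r)-\sum g(y)-\sum_{R''}g(w(e))\Big].$$

To bound the bracket, treat different stays of a vertex in $R$ as different vertices. The edges of $R''$ and the recorded edges connect all vertices of the period. Identify vertices joined in $R'$ by edges lighter than $x$, and take a spanning tree of the resulting graph. It has at most $n_x+u_x$ edges. Order the nodes coming from $R'$ by a breadth-first search of the contracted $R'$, followed by the attached vertices in order of time.

Consider a node of $R'$ with parent edge $e$. A path from it to an earlier node has a subpath that joins the two sides of $R'-e$ and has only attached vertices inside. By stability, its length exceeds $w(e)/2$.

Consider a vertex $v$ attached at distance $r$. On a path from $v$ to an earlier node, the first earlier vertex was in $R$ together with a vertex no older than $v$. It was therefore in $R$ when $v$ was attached, and the path has length at least $r$.

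Lemma 2 now bounds the bracket by $(n_x+u_x)(3+\ln(1/\omega))$. Hence
$$x(q_x-1)\le2\Delta_x+4Hx(n_x+u_x).$$
A nonempty period has $x\le w(R)$, and an empty one has $q_x=\Delta_x=0$. Summing and using (4) gives $\sum_x xq_x\le5H(X+Y)$. By (2), $X\le Y/4$. By (3), $Y\le32\,\mathrm{mst}_w$. Finally $w(R)\le Y+2X\le48\,\mathrm{mst}_w$. ∎

For a multigraph $F$ on $V$ define
$$\mathrm{gap}(F)=\int_0^\infty\big(\kappa_\lambda(S,[F])-1\big)\,d\lambda.$$
This is the minimum total length of terminal pairs whose addition to $F$ connects $S$.

**Lemma 4.** Let $F$ change by one edge at a time and $S$ by one terminal at a time. One can maintain a tree $T$ containing $S$, with $O(K_0)$ edge changes per change, such that for every metric $d'$ with $d\le d'\le\Gamma d$,
$$d'(T)\le(1+96\Gamma\omega)\,d'(F)+48\Gamma\,\mathrm{gap}(F).$$

*Proof.* Maintain a spanning forest of $F$ and an Euler tour of each of its trees, with one marked occurrence of each vertex. Let $D$ consist of the pairs of terminals whose marked occurrences are consecutive among terminals on a tour. A change of $F$ or $S$ affects the tours in $O(1)$ places, so it causes $O(1)$ updates.

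We have $d(D)\le2d(F)$, and so $\mathrm{mst}_w\le2\omega d(F)+\mathrm{gap}(F)$. The graph $F\cup(R-D)$ connects $S$ and has $d'$-cost at most $d'(F)+\Gamma w(R)$. By Lemma 3 it satisfies the stated bound.

Maintain a spanning forest of this graph, and let $T$ be its tidied copy, without components that have no terminal. Changing the status of one vertex changes at most four edges of a tidied forest. To add or delete a forest edge, we can declare its ends terminals, change the edge, and restore their status. So each change of the graph changes $O(1)$ edges of $T$. ∎

## 4 Partial Solutions for One Range of Distances

Fix $\delta>0$, let $k=2^{\lceil1/\delta\rceil}$, and let $Q$ be the least power of two with $Q\ge\max\{16,2k\Gamma\}$. Let $J$ be an even integer with $2^{J/2}\ge16Q$. From now on the constants in $O(\cdot)$ depend only on $k$ and Γ. Those in $O_J(\cdot)$ may also depend on $J$.

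Put $\Lambda_j=2^{Jj}$. *Level $j$* has the parameters $\alpha_j=\Lambda_{j-2}$ and $\beta_j=\Lambda_{j+2}$.

The *size* $r$ of a terminal modification is the distance from that terminal to the nearest other terminal. The size of a cost change on $e$ is $d(e)$. The *load* of a modification on level $j$ is $\min\{1,r/\alpha_j\}$ if $r\le4\beta_j$, and 0 otherwise. The loads of one modification on all levels sum to at most 7. Let $W_j(s,t)$ be the total load on level $j$ between instances $s$ and $t$. In this section we fix a level, drop its index, and write $W=W(s,t)$.

We follow the terminals of $S_s$ through time. Each starts as its own *host*. When a host is removed, its guests move to the nearest remaining terminal. The exception is when some guest would then have travelled more than $\alpha/2$ in total. In that case all guests of this host are *lost*, and they form a *group*.

Thus a group has diameter at most α, and a terminal $x$ that is not lost has a host $h(x)\in S_t$ within distance $\alpha/2$. A group is *far* if the removal at which it was lost has size more than $4\beta$. It is *trivial* if it is far and is a whole β-cluster of $S_s$. Let $S_s^\circ$ be $S_s$ without its trivial groups.

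Reversing the modifications preserves their loads. It defines hosts in $S_s$ for the terminals of $S_t$, groups in $S_t$, and the set $S_t^\circ$. The next two lemmas hold for either order of $s$ and $t$.

**Lemma 5.** The set $S_s$ has at most $4W$ nontrivial groups, and all hosts $h(x)$ lie in $S_t^\circ$.

*Proof.* Consider a group that is not far. The removals along the route of its most travelled guest, including the last one, have load at least $1/2$. Guests that share a host never separate, so no removal is counted for two groups. Hence there are at most $2W$ such groups.

Let $Z$ be far and nontrivial. Some $x\in Z$ and $y\in S_s\setminus Z$ are within distance β. When $Z$ is lost, $y$ cannot have a host, for that would be another terminal within $\alpha+\beta$ of the removed one. So $y$ was lost earlier, in a group $Z'$. At that time $x$ had a host, so $Z'$ is not far. Two far groups cannot lead to the same $Z'$, since their hosts would be within $2\alpha+2\beta\le4\beta$ when the first of them is lost. This proves the bound.

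Suppose $h(x)$ lies in a far group of $S_t$. Then it is within $\alpha/2$ of a terminal $v$ whose modification had size more than $4\beta$. At that modification $x$ had a host other than $v$ within α of $v$, a contradiction. ∎

**Lemma 6.** Let $\lambda\ge\alpha$, and let $P$ be a set of pairs of terminals of $S_s$ that are not lost. Then
$$\kappa_{4\lambda}(S_t^\circ,h(P))\le\kappa_\lambda(S_s^\circ,P)+8W.$$

*Proof.* At most $4W$ components on the left contain a nontrivial group of $S_t$. The terminals within $\lambda+\alpha/2$ of one group of $S_s$ are pairwise within $4\lambda$. So at most $4W$ components come that close to a nontrivial group of $S_s$.

Let $C$ be any other component. A terminal of $C$ has a host $x\in S_s^\circ$. This $x$ is not lost, and $h(x)\in C$. Whenever $h(x)\in C$ and $y\in S_s^\circ$ is within λ of $x$ or paired with it, $y$ is not lost and $h(y)\in C$. Thus $C$ contains the hosts of a whole component counted on the right. ∎

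For $\alpha\le x\le\beta/4$ and $\alpha\le y\le\beta$ we obtain
$$\mu_s(4x)-\mu_s(y)\le\mu_t(x)-\mu_t(4y)+16W.\tag{5}$$
Indeed, the left side equals $\kappa_{4x}(S_s^\circ)-\kappa_y(S_s^\circ)$. Apply Lemma 6 once in each direction. Restoring a trivial group of $S_t$ raises $\kappa_x$ by one and $\kappa_{4y}$ by at most one.

We now define the partial solutions. A *link* is a path whose edges have length at most β each. It has the cost of the path, but for connectivity we treat it as one edge between its ends. The *core* $C_s$ is $S_s$ without its β-clusters of diameter at most α.

**Definition 2.** Let $2^J\alpha\le a$ and $16a\le b\le2^{-J/2}\beta$. A *plan* with *date* $s$ and *range* $(a,b)$ consists of a set $F$ of links and a set of *ports* in $S_s$, such that

- every edge lies on $O(1)$ links;
- the ports are pairwise more than α apart;
- $\kappa_{4a}(C_s,P)\le\kappa_b(C_s)$, where $P$ is the set of pairs of ports connected in $F$.

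A cost change on an edge of length at most β alters its cost by at most $\Gamma\beta$ times the load. Therefore
$$|\mathrm{cost}_t(F)-\mathrm{cost}_s(F)|=O(\beta W).\tag{6}$$

To *fix ports* for a set of links, choose a maximal set of their terminal ends that are pairwise more than α apart. Join every other terminal end to a port within distance α by a one-edge *joining link*.

**Observation 1.** Suppose that some of the links, after contraction of the $4a$-clusters of $S_s$, leave $C_s$ in at most $\kappa_b(C_s)$ components. Together with the joining links, they satisfy the last condition of Definition 2. The reason is that each terminal end is joined to a port in its own cluster, and a cluster outside the core has at most one port.

The *tether* of a port that is not lost is the edge from the port to its present host.

**Lemma 7.** Let $F'$ consist of the links of a plan and all but $p$ of its tethers at time $t\ge s$. Then
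$$\kappa_{16a}(S_t,[F'])-1\le\mu_t(b/4)+20W+p.$$

*Proof.* The set $S_s^\circ$ consists of $C_s$ and some β-clusters of diameter at most α. With Lemma 6 this gives
$$\kappa_{4a}(S_s^\circ,P)\le\kappa_b(S_s^\circ)\le\kappa_{b/4}(S_t^\circ)+8W.$$
A group has at most one port, so at most $4W+p$ ports in $S_s^\circ$ lack a tether. Connectivity in $F$ is transitive, so deleting all pairs at one port adds at most one component. Apply Lemma 6 to the remaining pairs. Each trivial group of $S_t$ then adds at most one to the left side and exactly one to $\kappa_{b/4}$. ∎

The next procedure computes a *fresh* plan. Let $n=\mu_s(4a)-\mu_s(b)$. Let $U$ be the union of those $b$-clusters of $S_s$ that contain at least two $4a$-clusters. It consists of at most $2n$ clusters of the latter kind.

**Algorithm 2** Fresh$(a,b)$, at time $s$

1. Cap all edge costs at $\Gamma b$ and contract the $4a$-clusters of $S_s$. Run ApprSMT with the clusters in $U$ as terminals, and prune other leaves. Call the result $T$.
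2. Cut $T$ into paths at all cluster nodes and branching vertices. Keep the paths of cost less than $\Gamma b$ as links.
3. While two terminals within distance $b$ are not connected by links and contracted clusters, add their edge as a link.
4. Fix ports.

By Observation 1 the result is a plan. Step 3 adds no more edges than Step 2 discards paths, so the cost before Step 4 is at most that of $T$. The tree $T$ costs $O(nb)$. Distinct $b$-clusters are at least $b$ apart in the auxiliary instance, so $T$ meets $O(n)$ of them. Those outside $U$ are single nodes. Hence the plan has $O(n)$ links and ports, and each link costs at most $\Gamma b$ at time $s$.

A *$k$-restricted* Steiner tree is a union of full components with at most $k$ terminals each, where different components may use copies of the same Steiner vertex. By the theorem of Borchers and Du [7], a cheapest such tree $T^*$ for $(d_t,S_t)$ costs at most $(1+\delta)\mathrm{Opt}_t$. We may assume that its components have fewer than $2k$ edges each. Let $\mathrm{Opt}_t(a,b)$ be the total cost of its components whose cost lies in $(a,b]$.

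**Lemma 8.** For every $x>0$, at most $\mu_t(x/Q)$ components of $T^*$ cost more than $x$. A fresh plan of date $s\le t$ satisfies
$$\mathrm{cost}_t(F)\le\sigma\,\mathrm{Opt}_t(a,b)+O\big(a\mu_t(a/Q)+b\mu_t(b/Q)+\beta W\big).$$

*Proof.* From each component costing more than $x$, delete one edge costing more than $x/2k$. Each remaining part contains a terminal. Terminals in different parts are more than $x/Q$ apart, since otherwise their edge could replace a deleted edge and make $T^*$ cheaper. This proves the first claim.

Let $B$ be the union of the components with cost in $(a,b]$ and terminals in $S_t^\circ$, with edges expanded into cheapest paths. These components have at most $k\mu_t(a/Q)$ terminals. The terminals of a cheaper component are pairwise within distance $a$, and no component of cost at most $b$ has terminals in two β-clusters. So the pairs $P_0$ of terminals sharing one of the chosen components satisfy $\kappa_a(S_t^\circ,P_0)\le1+k\mu_t(b/Q)$.

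Enlarge $B$ as follows. Join each of these terminals to its host in $S_s$, or, if it is lost, to one fixed such terminal of its group. This costs $O(a\mu_t(a/Q))$. Let $P$ consist of the pairs of these terminals that are not lost and are connected in the enlarged $B$. One extra pair per group restores all connections of $P_0$, so $\kappa_a(S_t^\circ,P)\le1+k\mu_t(b/Q)+4W$.

By Lemma 6, the enlarged $B$ leaves $U\subseteq S_s^\circ$ in at most $1+k\mu_t(b/Q)+12W$ components of the auxiliary instance. These can be joined at cost at most $\Gamma b$ each. Applying the estimate (6) to $B$, the optimum of that instance is at most $\mathrm{Opt}_t(a,b)$ plus the stated error.

The joining links cost $O(n\alpha)$, and $n\le\mu_t(a)+16W$ by (5). Applying (6) to $F$ completes the proof. ∎

The last lemma of this section replaces one solution by another. Its choice of the next piece combines the contraction argument of [22] with the loss bound of [15].

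**Lemma 9.** Let $A$ and $B$ be multigraphs with positive costs and at most $n$ edges each, both connecting a set $X$. Suppose that the edges of $B$ cost at most $h$. Suppose also that $X$ is connected by *reserve* edges between its vertices, of cost at most $h$ each. Let $0<\eta<1$. In polynomial time one can find $O(n)$ single-edge changes turning $A$ into $B$, such that every intermediate graph connects $X$ and costs at most
$$\tfrac54\max\{\mathrm{cost}(A),\mathrm{cost}(B)\}+O(\eta nh+h/\eta).$$

*Proof.* Take a tree in $B$ containing $X$. Split it into at most $1+\eta n$ edge-disjoint subtrees with $O(1/\eta)$ edges each, called *pieces*. View each piece as a hyperedge on its vertices in $X$. Add at most $\eta n$ reserve edges as further pieces, so that the hypergraph is connected. The pieces have total cost $y_0\le\mathrm{cost}(B)+\eta nh$, and each costs at most $\gamma=O(h/\eta)$.

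We add pieces one at a time and identify the vertices of $X$ in each added piece. Initially and after each piece, we delete edges of $A$ until its remainder is a minimal tree connecting the identified $X$. Let $x$ be the cost of this remainder and $y$ the cost of the pieces not yet added.

Suppose $x>0$. Root the remainder in $X$, and regard paths through non-terminals of degree two as edges. Contract the cheapest child edge of every remaining non-terminal. This leaves a spanning tree $M$ of $X$ of cost at least $x/2$.

Let $M_\lambda$ be the spanning forest of edges of $M$ of cost at most λ. Suppose a piece meets $m(\lambda)$ components of $M_\lambda$. Adding it lets us delete edges of $M$ of total cost $\int\max\{0,m(\lambda)-1\}\,d\lambda$. The remaining pieces connect $X$, so these savings sum to at least $\mathrm{cost}(M)$. Hence some piece, of cost $z$, saves at least $zx/2y$. We add this piece and delete the corresponding edges.

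Since $z\le\min\{y,\gamma\}$, we have $(1-z/2y)^2\le1-z/(y+\gamma)$. By induction, $x\le\mathrm{cost}(A)\sqrt v$, where $v=(y+\gamma)/(y_0+\gamma)$. While the next piece is added, the total cost is at most
$$x+(y_0-y)+\gamma\le\max\{\mathrm{cost}(A),y_0+\gamma\}\,(\sqrt v+1-v)+\gamma,$$
and $\sqrt v+1-v\le5/4$. When $x=0$, add the rest of $B$ and delete the reserve edges. ∎

## 5 The Repeated SMT Reoptimization Problem

Scale $d$ so that all nonzero distances lie in $[\Lambda_3,\Lambda_m]$, where $m$ is polynomial in the input size. We keep *cuts* $c_0,\dots,c_{m+1}$, where $c_j$ is one of the $J/2$ *candidates* $2^i\Lambda_j$, $0\le i<J/2$. Initially $c_j=\Lambda_j$. The two outer cuts never move.

*Band $j$* is the range $(c_j,c_{j+1})$. It holds a plan of level $j$ computed by Fresh, initially empty. Level 0 receives no load, and its plan stays empty. For $1\le j\le m$, a *job* of level $j$ moves $c_j$ and replaces the plans on both sides of it.

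**Algorithm 3** Job of level $j$, started at time $s$

1. Let $a=c_{j-1}$ and $b=c_{j+1}$. Choose the candidate $c$ minimizing $c\,\big(\mu_s(c/4Q)-\mu_s(\beta_j)\big)$. Compute Fresh$(a,c)$ on level $j-1$ and Fresh$(c,b)$ on level $j$.
2. Let $A$ consist of the links of the two old plans and all their present tethers, taken as one-edge links. Let $B$ consist of the links of the two new plans.
3. Contract the $4a$-clusters. Extend each of $A$ and $B$ by Kruskal's algorithm on terminal pairs of length at most $b$, so that it connects every $b$-cluster.
4. Choose one node in each $b$-cluster of the level-$j$ core, and identify these nodes. Apply Lemma 9 with $X$ the nodes of the core and $h=\Gamma b$. The reserve consists of the pairs in the core of length at most $b$.
5. Fix ports on level $j$ for all links occurring in the resulting sequence.
6. Install these ports, their joining links and the missing links of $A$. Uninstall the old ports. Carry out the sequence. Install the ports of the two new plans. Uninstall the remaining auxiliary links and ports, and set $c_j=c$.

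By Observation 1, each graph of the sequence, with the joining links, is a plan of level $j$, date $s$ and range $(a,b)$. So the range $(a,b)$ is always covered by fully installed plans: the two old ones, this intermediate one, or the two new ones.

Steps 1–5 are computed when the job starts. Each installation or removal of a link or port in Step 6 is a *task*. Tasks are spread over time using two further constants, a small $\eta\le1/96$ and a large integer $K$.

Define
$$N_j^-(t)=\mu_t(16\alpha_j)-\mu_t(\beta_j/4),\quad N_j(t)=\mu_t(4\alpha_j)-\mu_t(\beta_j),\quad N_j^+(t)=\mu_t(\alpha_j)-\mu_t(4\beta_j).$$
By (5), and because a length lies in $(\alpha_j,4\beta_j]$ for at most five levels,
$$N_j^-(t)\le N_j(s)+16W_j(s,t),\qquad N_j(s)\le N_j^+(t)+16W_j(s,t),\qquad\sum_{i\ge j}N_i^+(t)\le5\mu_t(\alpha_j).\tag{7}$$

Each level $j\ge1$ divides time into *epochs*, the first starting at time 0. An epoch starting at $s$ has *population* $N=N_j(s)$. It ends at the first $s'$ with $W_j(s,s')>\eta N$, and the next one starts at $s'$. For each epoch we draw θ uniformly from $\{0,1,\dots,\lfloor\eta N\rfloor\}$. The epoch issues one *request*, at the first $t\ge s$ with $W_j(s,t)\ge\theta$.

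A level is *waiting* if it has issued a request and has not started a job since. It is *running* if it has an unfinished job. It is *busy* in either case.

**Algorithm 4** Step $t$

1. Update the hosts and issue the requests that are due.
2. Repeat until $K$ tasks have been performed or no level is busy. Take the highest level that is running, or is waiting and has no running neighbor. If it is not running, start a job. Perform its next task, if any. A job ends when no task remains.
3. Let $F_t$ consist of all installed links and, for each terminal, the tethers of the twelve installed ports of highest level that it hosts (all of them if there are fewer). Ties are broken in a fixed order.
4. Obtain $T_t$ from $F_t$ by Lemma 4.

A task changes $O(1)$ edges of $F_t$. So does a terminal removal, since all surviving guests move to the same terminal. The recourse is therefore $O(KK_0)$ in every step. It remains to bound the cost.

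**Lemma 10.** Suppose level $i$ is not busy at the end of step $u\le t$. Consider the plans for bands $i-1$ and $i$ that exist between then and the end of step $t$, the values of $c_i$ in this period, and the jobs of level $i$ started in it.

(a) Each of them was computed at a time $v$ with $W_i(v,t)\le6\eta N_i^+(u)+t-u$.

(b) The size of each of these plans, and the total number of tasks of these jobs, are $O\big(N_i^+(u)+N_i^+(t)+W_i(u,t)/\eta\big)$.

*Proof.* Let $s$ be the start of the last epoch that has issued its request by time $u$. A job of level $i$ started after this request and has finished. Jobs of neighboring levels never overlap, so everything listed was computed at time $s$ or later.

The epoch current at $u$ either starts at $s$, or is the next epoch and has $\theta\ge1$. In the second case its population is at least $1/\eta$. In both cases $W_i(s,u)\le3\eta N^*$, where $N^*$ is the largest population of these one or two epochs. By (7), $N^*\le2N_i^+(u)$. This proves (a).

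Likewise, the epoch current at $t$ has population at most $2N_i^+(t)$. Every other epoch after $s$ lies within $[u,t]$ and has load exceeding η times its population. So the populations of all epochs since $s$ sum to the bound in (b).

A plan for band $i-1$ or $i$ of date $v$ has size $O(N_i^-(v))$. By (7), $N_i^-(v)$ is at most twice the population current at $v$. Step 3 of a job started at $v$ adds at most $2N_i^-(v)$ links. Thus a job has $O(N)$ tasks, where $N$ is the largest population since the start of the preceding job of level $i$. A request separates any two starts, so each epoch is counted for $O(1)$ jobs. ∎

Fix a time $t$. Let $t-L_j$ be the last step up to $t$ at whose end no level $i\ge j$ is busy. Then $L_{j-1}\ge L_j$. Sum Lemma 10(b) over $i\ge j$ with $u=t-L_j$, and use (7) and Lemma 1. The tasks of these levels in the last $L_j$ steps, and their ports installed at time $t$, number
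$$O\big(\mu_t(\alpha_j/2)+L_j/\eta\big).\tag{8}$$

**Lemma 11.** If $K$ is large enough, there are numbers $\bar L_j\ge L_j$, depending only on $S_t$, with $\sum_j\beta_j\bar L_j\le\eta^2\mathrm{Opt}_t$.

*Proof.* In each of the last $L_j$ steps, some level $i\ge j$ was busy throughout. It was always eligible or had a running neighbor. So $K$ tasks were performed, all on levels at least $j-1$. By (8) there is $C=O(1)$ such that, for $K\ge2C/\eta$,
$$L_1\le\frac{2C}K\mu_t(\alpha_1/2),\qquad L_j\le\frac CK\Big(\mu_t(\alpha_{j-1}/2)+\frac{L_{j-1}}\eta\Big)\quad(j\ge2).$$
Define $\bar L_j$ by the corresponding equalities. By (1),
$$\sum_j\beta_j\bar L_j\le\frac{O_J(1)}K\mathrm{Opt}_t+\frac{C2^J}{\eta K}\sum_j\beta_j\bar L_j,$$
which gives the claim for large $K$. ∎

We collect the error terms of level $j$ in
$$\mathrm{err}_j=\beta_j\Big(\eta\mu_t(\alpha_j/2)+\frac{\bar L_j}\eta\Big)+2^{-J/2}\beta_j\mu_t(\beta_j/4)+\sum_c c\,\mu_t(c/Q).$$
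Here $c$ ranges over $c_j$ and, if level $j$ is running, its new value. For $j=0$ and $j=m+1$ we keep only the last sum. By Lemmas 10(a) and 1, if a plan of level $j$, a plan for band $j-1$, or a value of $c_j$ is in use at time $t$ and has date $v$, then $\beta_jW_j(v,t)$ is at most a constant times the first term.

**Lemma 12.** $\sum_j\mathrm{err}_j\le\big(O(1/J)+O_J(\eta)\big)\mathrm{Opt}_t$.

*Proof.* For the first two terms use (1) and Lemma 11. The outer cuts contribute $O(2^{-J})\mathrm{Opt}_t$ by the scaling of $d$.

Let another cut $c$ be chosen at time $v$. Apply (5) to pass from $t$ to $v$, bound the minimum in Algorithm 3 by the average over all candidates $c'$, and apply (5) again. This gives
$$c\,\mu_t(c/Q)\le c\,\mu_t(\beta_j/4)+32\beta_jW_j(v,t)+\frac2J\sum_{c'}c'\mu_t(c'/16Q).$$
The first two summands are bounded by a constant times the terms already treated. The candidates of all levels are distinct powers of two. By (1), the last summands total $O(1/J)\mathrm{Opt}_t$. ∎

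We can now prove the main result.

**Theorem 1.** For all constants $\varepsilon>0$ and $\Gamma\ge1$, Repeated SMT Reoptimization has an algorithm whose recourse in every step is bounded by a constant depending only on ε and Γ. Each step takes polynomial time and polynomially many calls to ApprSMT. Moreover:

(a) For every outcome of the random choices and every $t$, $d_t(T_t)\le(\frac54\sigma+\varepsilon)\mathrm{Opt}_t$. In particular, this holds for the deterministic algorithm that always takes $\theta=0$.

(b) For every sequence fixed in advance and every $t$, $\mathbb E[d_t(T_t)]\le(\sigma+\varepsilon)\mathrm{Opt}_t$.

*Proof.* We have already bounded the recourse. A step starts at most $m$ jobs, which gives the running time. Call a quantity associated with level $j$ *small* if it is $O(\mathrm{err}_{j-1}+\mathrm{err}_j+\mathrm{err}_{j+1})$, where $\mathrm{err}_{-1}=0$.

*The gap.* The interval $(c_0,c_{m+1}]$ is covered by the ranges of fully installed plans. Consider one of them, of level $j$ and range $(a,b)$.

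At most three plans of each level have installed ports, and a terminal hosts at most one port of each plan. So if a port of our plan is denied its tether, its host also hosts a port of level at least $j+4$. Since $\alpha_{j+4}=\beta_j$, (8) bounds the number of denied tethers by $p=O(\mu_t(\beta_j/2)+L_j/\eta)$. (For $j=0$ we have $p=0$.)

By Lemma 7, the range $(a,b)$ contributes at most
$$16a\,\mu_t(a)+b\big(\mu_t(b/4)+20W+p\big)$$
to $\mathrm{gap}(F_t)$, which is small. Lengths below $c_0$ contribute at most $\mathrm{err}_0$, and those above $c_{m+1}$ contribute nothing. Hence $\mathrm{gap}(F_t)=O(\sum_j\mathrm{err}_j)$.

*The cost.* By (5), the plans within $(c_{j-1},c_{j+1})$ have $n=O(\mu_t(c_{j-1})+W)$ links and ports, where $W$ is the load on level $j$ since the earliest of their dates. Their tethers and joining links cost $O(n\alpha_j)$, which is small. By Lemma 8, a band $j$ involved in no running job costs at most $\sigma\mathrm{Opt}_t(c_j,c_{j+1})$ plus a small term.

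Now let a job of level $j$ be running since time $s$. Then $t-s<L_j$, and in particular $L_j\ge1$. Let $c$ be the old cut in the case of $A$ and the new cut in the case of $B$. By Lemma 7 at time $s$, the edges added in Step 3 of the job cost
$$O\big(a\mu_s(4a)+c\mu_s(c/4)+b\mu_s(b/4)\big)$$
plus small load terms. By Lemma 1 this is small. So by Lemma 8 and (6), both $A$ and $B$ cost at most $\sigma\mathrm{Opt}_t(a,b)$ plus a small term at time $s$.

The error $O(\eta nh+h/\eta)$ of Lemma 9 is small, because $h\le\beta_j$ and $\bar L_j\ge1$. The change of costs since time $s$ is small by (6). Summing over all levels,
$$d_t(F_t)\le\sigma(1+\delta)\mathrm{Opt}_t+\frac\sigma4\sum_{j\text{ running}}\mathrm{Opt}_t(c_{j-1},c_{j+1})+O\Big(\sum_j\mathrm{err}_j\Big).\tag{9}$$

Running jobs have disjoint ranges, so the middle sum is at most $(1+\delta)\mathrm{Opt}_t$. Choose δ and ω small, then $J$ large, then η small, and finally $K$ large. Part (a) follows from Lemmas 4 and 12.

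*The expectation.* By the first claim of Lemma 8,
$$\mathrm{Opt}_t(c_{j-1},c_{j+1})\le c_{j+1}\mu_t(c_{j-1}/Q)\le\beta_jN_j^-(t)+\mathrm{err}_j.$$
By (9) and Lemmas 11 and 12, it suffices to prove
$$N_j^-(t)\cdot\Pr[\text{level }j\text{ is running at the end of step }t]\le100\,\bar L_j/\eta.\tag{10}$$
The epochs and $\bar L_j$ do not depend on the random choices. If $\bar L_j<1$, the level is not running. So assume $\bar L_j\ge1$ and $N_j^-(t)>100\bar L_j/\eta$.

A running level has issued a request in the interval $(t-\bar L_j,t]$. Consider an epoch meeting this interval, with start $s$ and population $N$. It has $W_j(s,t)\le\eta N+2\bar L_j$, so $N\ge N_j^-(t)/2$ by (7). It therefore cannot end within $50\bar L_j$ steps of its start, and at most two epochs meet the interval. For each of them, at most $3\bar L_j$ values of θ place the request in the interval. The probability is thus at most $12\bar L_j/(\eta N_j^-(t))$, which proves (10). ∎

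## 6 A Lower Bound

With an exact subroutine, Theorem 1 gives the expected ratio $1+\varepsilon$ at each time. We show that this ratio cannot hold at all times simultaneously. The construction applies the vertex cover reduction of [3] to an expander. Expanders were used for similar lower bounds for dominating and independent sets in [2].

**Theorem 2.** For infinitely many $n$ there are a metric on $14n+1$ points, an initial terminal set and a sequence of $2n$ terminal modifications with the following property. Every sequence of Steiner trees of ratio at most 1.02 has recourse at least $n/100$ in some step.

*Proof.* By [18], for infinitely many $n$ there is a 10-regular bipartite graph with sides $V_1,V_2$ of size $n$ and second eigenvalue at most 6. By the bipartite mixing lemma [13], subsets of size $xn$ on the two sides span at least $(10x^2-6x(1-x))n$ edges.

The points are the vertices and edges of this graph, a copy $v'$ of each vertex $v$, and a root. A vertex is at distance 1 from the root, from its copy and from its incident edges. All other distances are 2.

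The root and the edges are always terminals. Initially the copies of $V_1$ are terminals too. We remove them one by one, and then add the copies of $V_2$. If there are $q\le11n$ terminals besides the root, then $\mathrm{Opt}_t\le q+n\le12n$.

Let $X\subseteq V_1$ and $Y\subseteq V_2$ be the vertices missing from a Steiner tree. Let π be the number of terminal copies of these vertices, and $e(X,Y)$ the number of edges between $X$ and $Y$. Root the tree at the root. Every other point in it pays at least 1 for its parent edge, and $e(X,Y)+\pi$ terminals pay 2. A ratio of at most 1.02 therefore implies
$$n-|X|-|Y|+e(X,Y)+\pi\le0.24\,n.\tag{11}$$

Put $f=|X|-|Y|$ and $xn=\min\{|X|,|Y|\}$. The left side of (11) is at least
$$\big(1-2x+\max\{0,16x^2-6x\}\big)n-|f|\ge n/4-|f|.$$
Hence $|f|\ge n/100$ at all times.

The graph has a perfect matching, so $n-|X|-|Y|+e(X,Y)\ge0$. Initially $\pi=|X|$, and (11) gives $|X|\le0.24n$ and $|Y|\ge0.76n$. Thus $f<0$ at the start, and by symmetry $f>0$ at the end. In some step $f$ changes by at least $n/50$. That many vertices enter or leave the tree, and each is incident to a changed edge. ∎

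## 7 Concluding remarks

Table 1 lists the ratios achievable with constant worst-case recourse.

| Modifications | Guarantee | Polynomial time | Unlimited time |
|---|---|---|---|
| Terminals [17] | at all times | 2 + ε | 2 + ε |
| All four, constant Γ (Theorem 1a) | at all times | 1.733 | 1.25 + ε |
| All four, constant Γ (Theorem 1b) | expected, at each time of a fixed sequence | 1.387 | 1 + ε |

**Table 1.** The polynomial-time entries of Theorem 1 use σ = ln 4 + ε. By Theorem 2, no guarantee for all times can reach 1.02.

Three questions remain open. The first is the best ratio that can be kept at all times with unlimited computation, which lies between 1.02 and 1.25. The second is whether our recourse, which is doubly exponential in $1/\varepsilon$ for fixed Γ, can be reduced. The third is whether constant recourse is possible when edge costs change by unbounded factors.
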